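# A Short Proof of the Regret Bound for Batched Combinatorial Semi-Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Anonymous (2027) showed that an elimination algorithm, `SE-BC`, attains $\widetilde O(\kappa\sqrt{mkT})$ regret, plus a warm-up term, in combinatorial semi-bandits with $O(\log\log T)$ batches. Here $m$ counts the base arms, $k$ bounds the size of a super arm, $T$ is the horizon, and $\kappa$ is a smoothness constant. We give a short, self-contained proof of this theorem for the same algorithm under the same assumptions, and obtain a slightly better bound. The main step is to add up the scores of all the actions played in a batch. The same summation handles a simpler algorithm that needs no dyadic scales and has a smaller warm-up term. We also prove the accompanying $M$-batch lower bound with a single change of measure, and remove its factor $M^{-2}$.

## 1 Introduction

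In a combinatorial multi-armed bandit (CMAB), each action is a set of base arms, and playing it reveals the outcome of each of its members. In the batched version, these outcomes arrive only at a small number of checkpoints. The aim is to match the regret of a fully sequential learner with as few checkpoints as possible.

Anonymous (2027) obtained such a guarantee with $\lceil\log_2\log_2T\rceil+1$ batches. Their algorithm explores according to a score that combines pull-count deficits over dyadic scales. The analysis assigns every exploration round to one scale, bounds the rounds assigned to each scale, and treats the early batches by cases. It takes six propositions and a lemma, and the matching lower bound takes nine more lemmas. We ask:

*Can the same guarantees be obtained by direct counting?*

They can, and the direct arguments give somewhat more.

- We reprove the main theorem for the unmodified `SE-BC` (Theorem 1). One double count replaces the assignment of rounds to scales. One inequality for the grid controls both the warm-up and the later batches.
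- We show that the dyadic score can be replaced by a one-line rule (Theorem 2). This saves a factor $\sqrt{\log(2k)}$ in the main term and a factor $\sqrt m$ in the warm-up term of Theorem 1.
- We prove the lower bound for adaptive grids by pigeonhole and Cauchy–Schwarz, with a constant independent of the number of batches (Theorem 3).

Table 1 compares the bounds. The only probabilistic result we quote is Hoeffding's lemma.

**Table 1:** Bounds up to universal constants, with $G=\kappa\sqrt{mkT\log(mT/\delta)}\,\log\log T$. Other notation is defined in Sections 3 and 6.

| Result | Anonymous (2027) | This paper |
|---|---|---|
| `SE-BC` | $\sqrt{\log(2k)}\,(\Delta_{\max}\sqrt{mT}+G)$ | $\Delta_{\max}\sqrt{mT}+\sqrt{\log(2k)}\,G$ |
| Widest-first rule | none | $\Delta_{\max}\sqrt T+G$ |
| Lower bound | $M^{-2}kd^{1-\gamma_M}T^{\gamma_M}$ | $kd^{1-\gamma_M}T^{\gamma_M}$ |

## 2 Related Work

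The CMAB framework with nonlinear rewards and approximation oracles comes from Chen et al. (2013). Kveton et al. (2015) gave tight bounds for linear rewards, using the disjoint-path instances that reappear in Section 6. Summing a per-arm quantity over the successive values of a pull counter is a standard device in sequential analyses (e.g., Wang & Chen, 2017). We apply it to the dyadic score.

Doubly logarithmic grids appear in Cesa-Bianchi et al. (2013), Perchet et al. (2016) and Gao et al. (2019). Kim et al. (2025) brought rare updates to semi-bandits, paying either a factor $m$ in the number of updates or a factor $\sqrt k$ in regret. The closest work is Anonymous (2027), whose proof of the main theorem is the only earlier one we know. The model and algorithm are theirs. Our Lemma 1 condenses their elimination argument, and our inequality (4) is a pointwise form of their successor-scale observation. The rule in Theorem 2 and its averaging argument are adapted from Gaussian process bandits (Contal et al., 2013; Li & Scarlett, 2022).

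For lower bounds, Gao et al. (2019) introduced the crossing events we use and asked whether their factor $M^{-2}$ is necessary. Ma et al. (2026) simplified the comparison of instances in the kernelized setting, still with a polynomial loss in $M$. Changing measure on an under-sampling event goes back to Lai & Robbins (1985), and Huang et al. (2026) give a localized lemma that pays only for the first $n$ pulls of the perturbed arm. We combine this localization with unequal weights on the crossing events. We have not seen that weighting used for this problem.

## 3 Problem Setting

### 3.1 Stochastic CMAB with semi-bandit feedback

Let $\mathcal I\subseteq2^{[m]}$ be a nonempty family of super arms whose largest member has size $k\ge1$. In round $t$, base arm $i$ has an outcome $Z_i(t)\in[0,1]$ with $\mathbb E[Z_i(t)\mid\mathcal F_{t-1}]=\mu_i$, where $\mathcal F_{t-1}$ contains all earlier outcomes and the learner's randomness. Outcomes within a round may be dependent.

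Given a grid $0=t_0<\dots<t_L=T$, batch $\ell$ comprises the $B_\ell=t_\ell-t_{\ell-1}$ rounds in $(t_{\ell-1},t_\ell]$. Its actions $S_t\in\mathcal I$ are chosen using feedback from earlier batches, and their outcomes $(Z_i(t))_{i\in S_t}$ become visible at time $t_\ell$. We write $N_{t,i}$ for the number of pulls of base arm $i$ in rounds $1,\dots,t$.

### 3.2 Assumptions and Regret

Let $r_{\boldsymbol\theta}(S)$ be the expected reward of $S$ when the mean vector is $\boldsymbol\theta$. The following hold for all $S\in\mathcal I$ and $\boldsymbol\theta,\boldsymbol\theta'\in[0,1]^m$.

**Assumption 1** (Monotonicity). If $\boldsymbol\theta\le\boldsymbol\theta'$ coordinatewise, then $r_{\boldsymbol\theta}(S)\le r_{\boldsymbol\theta'}(S)$.

**Assumption 2** (Additive smoothness). $|r_{\boldsymbol\theta}(S)-r_{\boldsymbol\theta'}(S)|\le\kappa\sum_{i\in S}|\theta_i-\theta_i'|$, where $\kappa\ge1$ is fixed.

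**Assumption 3** (Approximation oracle). The learner can compute a super arm $\mathrm{Oracle}_\alpha(\boldsymbol\theta)\in\mathcal I$ whose $r_{\boldsymbol\theta}$-value is at least $\alpha\max_{A\in\mathcal I}r_{\boldsymbol\theta}(A)$, where $\alpha\in(0,1]$ is fixed.

Let $S^\star$ maximize $r_{\boldsymbol\mu}$. As in Anonymous (2027), we require $\mathrm{OPT}=r_{\boldsymbol\mu}(S^\star)\ge0$. The gap and the pseudo-$\alpha$-regret are
$$\mathrm{gap}(S)=\alpha\,\mathrm{OPT}-r_{\boldsymbol\mu}(S),\qquad R_\alpha(T)=\sum_{t=1}^T\mathrm{gap}(S_t).$$
Since $\alpha\,\mathrm{OPT}\le\mathrm{OPT}$, monotonicity bounds every gap by $\Delta_{\max}=\max_Sr_{\mathbf 1}(S)-\min_Sr_{\mathbf 0}(S)$.

## 4 High Level Ideas

We measure the uncertainty about a super arm by its *width*,
$$w_t(S)=\sum_{i\in S}\frac1{\sqrt{N_{t,i}\vee1}}.$$
A super arm that survives elimination has a gap bounded by a multiple of the largest width among the active super arms. Exploration therefore only needs to make that largest width small.

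The score used by `SE-BC` has the same shape as the width: it is $\sum_{i\in S}f(N_{t,i})$ for a nonincreasing function $f$. A base arm is pulled at most once at each value of its counter. Hence the scores of *any* sequence of plays add up to at most $m\sum_{n\ge0}f(n)$. In a batch of length at least $5m$, this total is smaller than the number of rounds, so some play has score below $1$. The algorithm makes such a play only after every active score has dropped below $1$, and a small score forces a small width.

## 5 Main Results

### 5.1 The Algorithm

We restate `SE-BC`. Fix $T\ge4$ and $\delta\in(0,1)$, and put
$$\Lambda=\log(4mT/\delta),\qquad q=\lceil\log_2(4k)\rceil+1,\qquad\mathcal D=\{1,2,4,\dots,2^{q-1}\}.$$
Note that $q\ge3$ and $8k\le2^q<16k$.

**Batch length.** There are $L=\lceil\log_2\log_2T\rceil+1$ batches, with $t_\ell=\lfloor T^{1-2^{-\ell}}\rfloor$ for $1\le\ell<L$.

**Confidence bounds.** Start from $\underline{\boldsymbol\mu}_0=\mathbf 0$ and $\overline{\boldsymbol\mu}_0=\mathbf 1$. After batch $\ell<L$, let $\widehat\mu_{\ell,i}$ be the average of all observations of arm $i$, and let $\beta_{\ell,i}=\sqrt{\Lambda/(2N_{t_\ell,i})}$. An arm never pulled gets $\widehat\mu_{\ell,i}=0$ and $\beta_{\ell,i}=1$. Set
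$$\underline\mu_{\ell,i}=\max\{\underline\mu_{\ell-1,i},\widehat\mu_{\ell,i}-\beta_{\ell,i}\},\qquad\overline\mu_{\ell,i}=\min\{\overline\mu_{\ell-1,i},\widehat\mu_{\ell,i}+\beta_{\ell,i}\}.$$

**Score.** In batch $\ell$, with current counts $(N_i)$, the score of $S$ is $\sum_{i\in S}f_\ell(N_i)$, where
$$f_\ell(n)=\sum_{s\in\mathcal D}\frac2s\,\mathbb 1\{n<a_\ell s^2\},\qquad a_\ell=\frac{B_\ell}{64qmk}.\tag{1}$$
This is exactly the original score. Its thresholds are $\tau_{\ell,s}=\lceil64\kappa^2s^2\Lambda/\varepsilon_\ell^2\rceil$ with $\varepsilon_\ell=64\kappa\sqrt{qmk\Lambda/B_\ell}$. Thus $\tau_{\ell,s}=\lceil a_\ell s^2\rceil$, and an integer is below $\tau_{\ell,s}$ if and only if it is below $a_\ell s^2$.

> **Algorithm 1** `SE-BC` (Anonymous, 2027)
>
> Set $\mathcal C_0=\mathcal I$ and $\Gamma_0=0$. For $\ell=1,\dots,L-1$:
>
> 1. *Sweep.* Go through $\mathcal C_{\ell-1}$ in any order. Play each $S$ repeatedly, updating the counts, while its score is at least $1$ and the batch has rounds left.
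> 2. *Fill.* Spend any remaining rounds on arbitrary members of $\mathcal C_{\ell-1}$.
> 3. *Eliminate.* Put $\widehat S_\ell=\mathrm{Oracle}_\alpha(\underline{\boldsymbol\mu}_\ell)$, $\Gamma_\ell=\max\{\Gamma_{\ell-1},r_{\underline{\boldsymbol\mu}_\ell}(\widehat S_\ell)\}$, and $\mathcal C_\ell=\{S\in\mathcal I:r_{\overline{\boldsymbol\mu}_\ell}(S)\ge\Gamma_\ell\}$. If this set is empty, use $\{\widehat S_\ell\}$ instead.
>
> Throughout batch $L$, play any member of $\mathcal C_{L-1}$.

### 5.2 Regret Upper Bound

**Theorem 1** (Regret of `SE-BC`). *Under Assumptions 1–3, Algorithm 1 runs in $L=\lceil\log_2\log_2T\rceil+1$ batches and satisfies, with probability at least $1-\delta$,*
$$R_\alpha(T)\le7\Delta_{\max}\sqrt{mT}+80\kappa(L-1)\sqrt{qmkT\Lambda}.$$

Since $q=O(\log(2k))$, the right-hand side is
$$O\Big(\sqrt{mT\log(2k)}\,\big(\Delta_{\max}+\kappa\sqrt{k\log(mT/\delta)}\,\log\log T\big)\Big),$$
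which is Theorem 1 of Anonymous (2027).

**Corollary 1** (Expected regret). *With $\delta=1/T$, the bound of Theorem 1, increased by $\Delta_{\max}$, holds for $\mathbb E[R_\alpha(T)]$.*

The score serves only to control the width, so one can also use the width directly.

**Theorem 2** (Widest-first rule). *Replace steps 1 and 2 by playing $S_t\in\arg\max_{S\in\mathcal C_{\ell-1}}w_{t-1}(S)$ in each round $t$ of batch $\ell$. Under Assumptions 1–3, with probability at least $1-\delta$,*
$$R_\alpha(T)\le\Delta_{\max}\sqrt T+12\kappa(L-1)\sqrt{mkT\Lambda}.$$

Widths depend only on counts, so this rule uses the same $L$ batches. The smaller warm-up term matters for linear rewards, where $\Delta_{\max}=k$. There the first term of Theorem 1 has order $k\sqrt{mT}$, while that of Theorem 2 is $k\sqrt T\le\sqrt{mkT}$. The rule maximizes over the active family, and we make no claim about its running time. The proofs are in Appendix A.

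## 6 Lower Bound

Let $m=dk$ with $d\ge2$, and let $\mathcal I$ consist of $d$ disjoint sets of size $k$, called paths. On the $u$-th play of path $v$, all its base arms show the same bit $Y_{v,u}\sim\mathrm{Bernoulli}(p_v)$, and these bits are independent. Rewards are linear, so path $v$ has value $kp_v$. Call this class $\mathfrak P_{d,k}$, and write $R(T)$ for the regret with $\alpha=1$. An adaptive $M$-batch policy chooses both the endpoint and the actions of each batch from earlier feedback and a random seed.

**Theorem 3** (Adaptive grids). *Let $d\le T$ and $\gamma_M=(2-2^{1-M})^{-1}$. Every adaptive $M$-batch policy has an instance in $\mathfrak P_{d,k}$ on which*
$$\mathbb E[R(T)]\ge2^{-13}\,k\,d^{1-\gamma_M}T^{\gamma_M}.$$

**Corollary 2** (Number of batches). *If such a policy has expected regret at most $F\sqrt{mkT}$ throughout $\mathfrak P_{d,k}$, where $F\ge1$, then*
$$2^{M+1}\ge\frac{\log(T/d)}{\log(2^{13}F)}.$$
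*In particular, $M=\Omega(\log\log T)$ when $d\le T^{1-\zeta}$ for a fixed $\zeta>0$, $m\le\mathrm{poly}(T)$, and $F=\mathrm{polylog}(m,T)$.*

The proofs are in Appendix B.

## 7 Conclusion

The guarantee for `SE-BC` rests on the fact that a base arm is pulled at most once at each value of its counter. Applied to the dyadic score, this fact proves the original theorem. Applied to the width, it gives a simpler algorithm with a better bound. The lower bound shows that, with $M$ batches, adaptive grids obey the rate $T^{\gamma_M}$ with no loss in $M$. We leave open whether the widest-first rule can be implemented efficiently using only the reward oracle.

## A Proofs for the upper bound

For $1\le\ell<L$, let $W_\ell=\max_{S\in\mathcal C_{\ell-1}}w_{t_\ell}(S)$ be the largest active width at the end of batch $\ell$.

### A.1 The concentration event

Let $\mathcal E$ be the event that $\underline{\boldsymbol\mu}_\ell\le\boldsymbol\mu\le\overline{\boldsymbol\mu}_\ell$ for all $\ell<L$. We check that $\mathbb P(\mathcal E)\ge1-\delta$. Hoeffding's lemma (Hoeffding, 1963) says that a centered variable $V$ confined to an interval of length one has $\mathbb Ee^{\lambda V}\le e^{\lambda^2/8}$ for all real $\lambda$.

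Fix $i\in[m]$ and $n\in[T]$. The indicators $\xi_t=\mathbb 1\{i\in S_t,\,N_{t-1,i}<n\}$ are $\mathcal F_{t-1}$-measurable and sum to at most $n$. Put $X=\sum_t\xi_t(Z_i(t)-\mu_i)$. Applying the lemma conditionally in each round gives $\mathbb E\exp(\lambda X-\lambda^2\sum_t\xi_t/8)\le1$, so $\mathbb Ee^{\lambda X}\le e^{\lambda^2n/8}$. Markov's inequality then gives $\mathbb P(|X|>\sqrt{n\Lambda/2})\le2e^{-\Lambda}$. Whenever $N_{t_\ell,i}=n$, we have $X=n(\widehat\mu_{\ell,i}-\mu_i)$. A union bound over $(i,n)$ yields $\mathbb P(\mathcal E^c)\le2mTe^{-\Lambda}\le\delta$.

### A.2 From widths to gaps

**Lemma 1.** *On $\mathcal E$, for $1\le\ell<L$, we have $\mathcal C_\ell\subseteq\mathcal C_{\ell-1}$, and every $S\in\mathcal C_\ell$ has $\mathrm{gap}(S)\le\kappa\sqrt{8\Lambda}\,W_\ell$.*

*Proof.* Monotonicity and $\mathrm{OPT}\ge0$ give $\Gamma_\ell\le\mathrm{OPT}\le r_{\overline{\boldsymbol\mu}_\ell}(S^\star)$. So $S^\star$ is always active, and the fallback in step 3 is never used. The active families are nested because $\overline{\boldsymbol\mu}_\ell$ is nonincreasing and $\Gamma_\ell$ is nondecreasing. In particular, both $S$ and $S^\star$ lie in $\mathcal C_{\ell-1}$.

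The confidence interval of arm $i$ has length at most $\sqrt{2\Lambda/(N_{t_\ell,i}\vee1)}$. With $\eta=\kappa\sqrt{2\Lambda}\,W_\ell$, we therefore have
$$r_{\boldsymbol\mu}(S)+\eta\ \ge\ r_{\overline{\boldsymbol\mu}_\ell}(S)\ \ge\ \Gamma_\ell\ \ge\ \alpha\,r_{\underline{\boldsymbol\mu}_\ell}(S^\star)\ \ge\ \alpha\,\mathrm{OPT}-\eta.$$
The outer inequalities use smoothness, and the inner ones use $S\in\mathcal C_\ell$ and the oracle. Hence $\mathrm{gap}(S)\le2\eta$. ∎

### A.3 Summing the scores

**Lemma 2.** *In Algorithm 1, if $1\le\ell<L$ and $B_\ell\ge5m$, then $W_\ell\le10\sqrt{qmk/B_\ell}$.*

*Proof.* Drop the subscript from $f_\ell$, $a_\ell$ and $B_\ell$. By (1) and $\sum_{s\in\mathcal D}s<16k$,
$$\sum_{n\ge0}f(n)=\sum_{s\in\mathcal D}\frac2s\lceil as^2\rceil\le4+32ak=4+\frac B{2qm}.\tag{2}$$
Each base arm is pulled at most once at each value of its counter, so the scores of the $B$ plays add up to
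$$\sum_{t_{\ell-1}<t\le t_\ell}\ \sum_{i\in S_t}f(N_{t-1,i})\le m\sum_{n\ge0}f(n)\le4m+\frac B6<B.\tag{3}$$
Some play thus has score below $1$. It must be a filler, so the sweep finished with rounds to spare. Scores never increase within a batch, so every $S\in\mathcal C_{\ell-1}$ ends the batch with score below $1$.

Fix such an $S$ and an arm $i\in S$, and put $n=N_{t_\ell,i}$. Let $s$ be the least of $1,2,4,\dots$ with $n<as^2$. Since $f(n)<1$, we have $s\ne1$, and so $n\ge a(s/2)^2>0$. Either $2/s$ is a summand of $f(n)$, or $s\ge2^q\ge8k$. In both cases
$$\sqrt{\frac an}\le\frac2s\le f(n)+\frac1{4k}.\tag{4}$$
Summing over $i\in S$ gives $\sqrt a\,w_{t_\ell}(S)\le5/4$, which is the claim. ∎

### A.4 The grid and proof of the main theorem

*Proof of Theorem 1.* Fix $1\le\ell<L$ and put $x=T^{1-2^{-\ell}}$, so that $t_\ell=\lfloor x\rfloor$. We claim that
$$t_{\ell+1}^2\le2Tx\le7T(B_\ell+1).\tag{5}$$
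If $\ell<L-1$, then $t_{\ell+1}^2\le Tx$ by definition. If $\ell=L-1$, then $2^\ell\ge\log_2T$, so $x\ge T/2$. This proves the first inequality. For the second, $2^\ell\le2\log_2T$ gives $t_{\ell-1}\le xT^{-2^{-\ell}}\le x/\sqrt2$, and hence $B_\ell+1\ge(1-1/\sqrt2)x\ge2x/7$.

Now work on $\mathcal E$. The batches that end by time $7\sqrt{mT}$ include the first, and together cost at most $7\Delta_{\max}\sqrt{mT}$. If batch $\ell+1$ ends later, then (5) gives $B_\ell+1>7m$. Thus $B_\ell\ge7m$, and (5) becomes $t_{\ell+1}^2\le8TB_\ell$. This batch has at most $t_{\ell+1}$ rounds, all played from $\mathcal C_\ell$. By Lemmas 1 and 2, it costs at most
$$\sqrt{8TB_\ell}\cdot\kappa\sqrt{8\Lambda}\cdot10\sqrt{qmk/B_\ell}=80\kappa\sqrt{qmkT\Lambda}.$$
There are at most $L-1$ such batches. ∎

*Proof of Corollary 1.* The event $\mathcal E^c$ contributes at most $\delta T\Delta_{\max}=\Delta_{\max}$. ∎

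*Proof of Theorem 2.* Section A.1, Lemma 1 and inequality (5) do not depend on the exploration rule. On $\mathcal E$, both the active families and the widths shrink over time, so $W_\ell\le w_{t-1}(S_t)$ for every $t\le t_\ell$. Summing over $t$ and using Cauchy–Schwarz with $\sum_iN_{t_\ell,i}\le kt_\ell$,
$$t_\ell W_\ell\le\sum_{i=1}^m\ \sum_{0\le n<N_{t_\ell,i}}\frac1{\sqrt{n\vee1}}\le2\sum_{i=1}^m\sqrt{N_{t_\ell,i}}\le2\sqrt{mkt_\ell}.$$
Since $x\le2t_\ell$, (5) gives $t_{\ell+1}\le2\sqrt{Tt_\ell}$. By Lemma 1, batch $\ell+1$ costs at most
$$2\sqrt{Tt_\ell}\cdot\kappa\sqrt{8\Lambda}\cdot2\sqrt{mk/t_\ell}\le12\kappa\sqrt{mkT\Lambda}.$$
The first batch costs at most $\Delta_{\max}\sqrt T$. ∎

## B Proofs for the lower bound

*Proof of Theorem 3.* A run of the policy is a function of its seed and the table $(Y_{v,u})_{v\le d,\,u\le T}$. Let $0=\sigma_0\le\dots\le\sigma_M=T$ be its batch endpoints, and let $N_v(t)$ count the plays of path $v$ up to time $t$. Let $\mathbb Q$ be the law under which every path has mean $1/2$. Put $U=(T/d)^{\gamma_M}$ and
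$$g_j=d\cdot16^{M-j}\,U^{2-2^{1-j}},\qquad0\le j\le M.$$
These comparison times need not be increasing or integral. They satisfy
$$g_j\ge d,\qquad g_M=T,\qquad g_j\sqrt{d/g_{j-1}}=4^{M-j-1}dU\quad(j\ge1).\tag{6}$$

**Choosing a batch.** Since $\sigma_0<g_0$ and $\sigma_M=g_M$, the events $\mathcal X_j=\{\sigma_{j-1}<g_{j-1},\ \sigma_j\ge g_j\}$, $j\in[M]$, cover all runs. The weights $2^{j-M-1}$ sum to less than one, so we can fix $j$ with $\mathbb Q(\mathcal X_j)\ge2^{j-M-1}$.

**Choosing a path.** Let $n=\lfloor4g_{j-1}/d\rfloor$. On $\mathcal X_j$, at most $d/4$ paths have $N_v(\sigma_{j-1})>n$. At most one path, hence at most $d/2$, has $N_v(\sigma_j)>\sigma_j/2$. So at least $d/4$ paths have neither property. By averaging, we can fix $v$ such that
$$A=\mathcal X_j\cap\{N_v(\sigma_{j-1})\le n,\ N_v(\sigma_j)\le\sigma_j/2\}$$
has $\mathbb Q(A)\ge2^{j-M-3}$.

The event $A$ does not depend on the entries $Y_{v,u}$ with $u>n$. Indeed, on a run in $A$, changing those entries leaves the feedback from the first $j-1$ batches unchanged. It therefore leaves the endpoint and actions of batch $j$ unchanged too.

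**Changing the measure.** Let $\mathbb P$ be the law obtained by raising the mean of path $v$ to $1/2+\Delta$, where $\Delta=\frac18\sqrt{d/g_{j-1}}\le\frac18$. Let $\rho$ be the likelihood ratio of $\mathbb P$ to $\mathbb Q$ for the entries $Y_{v,u}$ with $u\le n$. Under $\mathbb Q$, it is a product of at most $n$ independent factors, each uniform on $\{1-2\Delta,1+2\Delta\}$. Hence
$$\mathbb E_{\mathbb Q}[1/\rho]\le(1-4\Delta^2)^{-n}\le(1-4n\Delta^2)^{-1}\le\tfrac43.$$
By the previous paragraph, $\mathbb P(A)=\mathbb E_{\mathbb Q}[\rho\mathbb 1_A]$. Cauchy–Schwarz now gives
$$\mathbb Q(A)^2\le\mathbb E_{\mathbb Q}[\rho\mathbb 1_A]\ \mathbb E_{\mathbb Q}[1/\rho]\le\tfrac43\,\mathbb P(A).$$

On $A$, at least $g_j/2$ rounds are spent on paths other than $v$, and each costs $k\Delta$ under $\mathbb P$. Regret is nonnegative on every run, so (6) yields
$$\mathbb E_{\mathbb P}[R(T)]\ge k\Delta\cdot\frac{g_j}2\cdot\frac34\cdot4^{j-M-3}=\frac3{2^{14}}\,kdU\ge2^{-13}\,k\,d^{1-\gamma_M}T^{\gamma_M}.\qquad∎$$

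*Proof of Corollary 2.* We have $kd^{1-\gamma_M}T^{\gamma_M}=\sqrt{mkT}\,(T/d)^{\gamma_M-1/2}$ and $\gamma_M-\frac12\ge2^{-M-1}$. Theorem 3 then gives $(T/d)^{2^{-M-1}}\le2^{13}F$, and taking logarithms proves the inequality. In the stated regime it reads $2^{M+1}=\Omega(\log T/\log\log T)$. ∎

**Remark** (Gaussian arms). The same proof removes $M^{-2}$ from the minimax bound of Gao et al. (2019), who consider $d$ unit-variance Gaussian arms with gaps at most $\sqrt d$. Take $k=1$, baseline means $0$, $g_j=16^{M-j}T^{\gamma_M(2-2^{1-j})}$, and $\Delta=\sqrt{d/g_{j-1}}\le\sqrt d$. Choose $j$, $n$, $v$ and $A$ as above. Now $\mathbb E_{\mathbb Q}[1/\rho]\le e^{n\Delta^2}\le e^4$, so the expected regret is at least
$$\Delta\cdot\frac{g_j}2\cdot e^{-4}\,4^{j-M-3}=2^{-9}e^{-4}\sqrt d\,T^{\gamma_M}.$$
We do not address their problem-dependent bound.
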